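# IN A RANDOM BASIS, A GREEDY RULE WITH (2+o(1))d FEATURES MATCHES THE BEST d FEATURES, FOR THE NEWSVENDOR AND OTHER CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Forward selection for the $\ell_0$-constrained feature-based newsvendor has an unbounded loss ratio, and the worst-case guarantees known for other methods deteriorate with the ridge parameter or a condition number. We prove a guarantee that depends on neither, for designs whose law is invariant under rotations of the feature space. The demand vector is fixed and arbitrary, and so are the singular values of the design. Our rule starts from a block of $d-1$ features and continues greedily, ranking a support by a low quantile of its cost after one random direction is added. Let $D$ be the number of features and $M=D/d$. With probability tending to one as $M\to\infty$, every run returns at most $(2+6\log\log M/\log M)\,d$ features whose cost is no larger than that of the best $d$ features. The theorem holds for every finite convex objective that is bounded below, written in a uniformly random orthonormal basis. For the newsvendor with a positive ridge term, the rule runs to additive accuracy $\eta$ in randomised time polynomial in the input length and $\log(1/\eta)$. In the same model the original heuristic, with ties broken by index, can need a factor of order $\log M$ more features. The proof rests on two dimension-free inequalities for the solid angle of a convex cone.

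## 1. INTRODUCTION

**1.1. The problem and the modified greedy rule.** The data are a feature matrix $X\in\mathbb R^{n\times D}$ with rows $x_i$, demands $y\in\mathbb R^n$, unit costs $b,h>0$ and a ridge parameter $\gamma\in(0,\infty]$. With $\rho(r)=b\max\{0,r\}+h\max\{0,-r\}$, put

$$F(\omega)=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n\rho(y_i-\omega^\top x_i-c)+\frac{\|\omega\|_2^2}{2\gamma},\tag{1}$$

$$G(S)=\inf\{F(\omega):\operatorname{supp}\omega\subseteq S\}.\tag{2}$$

Yuan and Wang [1] seek a support $S_{\rm opt}$ minimising $G$ subject to $|S|\le d$. They ask what can be guaranteed for the heuristic

$$S_0=\emptyset,\qquad S_{t+1}=S_t\cup\{j_t\},\qquad j_t\in\arg\min_{j\notin S_t}G(S_t\cup\{j\}).\tag{3}$$

The note [2] gives a three-feature instance on which the loss ratio of (3) is at least $\gamma/2$ for all $\gamma\ge 8$. It traces the failure of the usual theory to the kink of $\rho$, and asks what positive statement can survive.

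We give one that is uniform in $\gamma$ and needs no smoothness. It concerns an arbitrary instance in a random basis:

$$F(\omega)=F_0(O\omega),\qquad O\text{ Haar distributed on the orthogonal group }\mathrm O(D).\tag{4}$$

Here $F_0:\mathbb R^D\to\mathbb R$ is any fixed convex function that is bounded below. For the newsvendor, (4) means $X=X_0O$ with $X_0$ and $y$ arbitrary.

By conditioning, (4) covers every law of $(X,y)$ invariant under $X\mapsto XO$. An example is a design with independent $N(0,\Sigma)$ columns, for any unknown $n\times n$ covariance $\Sigma$. Such designs arise when the features are noisy readings, with independent Gaussian loadings and noise, of latent factors that also drive demand. The features may then be informative and arbitrarily collinear.

For a support $S$ and a direction $g\in\mathbb R^D$, let

$$\zeta_S(g)=\inf\{F(u+tg):\operatorname{supp}u\subseteq S,\ t>0\}.$$

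Let $Q_S(\alpha)$ be the $\alpha$-quantile of $\zeta_S(g)$ for standard Gaussian $g$. Given a final size $K$ and an integer $m$ somewhat below $M=D/d$, define

$$\widetilde G(S)=Q_S\big(m^{|S|-K}\big).\tag{5}$$

Thus the $K-|S|$ selections still to be made are valued as a single selection among $m^{K-|S|}$ random directions. When $|S|=K$ we have $\widetilde G(S)=G(S)$. Our rule starts from the best of $\lfloor M\rfloor$ fixed blocks of $d-1$ features, as measured by $\widetilde G$. It then performs the step (3) with $\widetilde G$ in place of $G$.

**1.2. What was available in print.** The weak-submodularity guarantees [3, 4] require restricted smoothness, which (1) lacks. Guarantees that allow extra features [5, 6, 7] pay a condition number, or a power of the coefficient norm divided by the accuracy. The rounding guarantee of [1] is additive and needs $1/\gamma$ to be large.

In the worst case some dependence of this kind is unavoidable, already for least squares. Under a standard complexity assumption, no constant multiple of the budget suffices in general [8]. Under a small-set expansion hypothesis, neither does a sublinear power of the condition number [9].

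For random designs, the closest result we know is that of Venkataramanan, Sarkar and Tatikonda [10]; see also [11]. For squared error and independent standard Gaussian entries, their successive selection of columns attains the Gaussian distortion–rate function at each fixed rate. In that special case it is sharper than our theorem, since it loses no factor 2. Its analysis uses the isotropy of both the loss and the design. Gamarnik and Zadik [12] estimate the optimum for the same loss and design with binary coefficients.

For a general convex objective under (4), conic integral geometry [13] implies that $O(d\log M)$ blindly chosen features match the best $d$ (Remark 4.6). The factor $\log M$ is thus all that selection can gain in this model. We know of no earlier efficient method that recovers it, up to a constant, for general convex objectives.

One idea is borrowed from coding. Flamich, Havasi and Hernández-Lobato [14] split a Gaussian vector into summands carrying about equal relative entropy, and choose each summand from a random pool. Their variances are tuned numerically. The continuous analogue is Föllmer's drift [15]. Lemma 3.1 makes one such step rigorous for every convex cone.

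**1.3. Results.** Logarithms are natural, and $M_0$ denotes a sufficiently large absolute constant.

(A) Assume (4) and $M=D/d\ge M_0$. With probability at least $1-2(\log M)^{-d}-e^{-\sqrt M}$, every run of the modified rule, under every tie-breaking rule, ends at a support $S_{\rm gr}$ with

$$|S_{\rm gr}|\le\Big(2+\frac{6\log\log M}{\log M}\Big)d,\qquad G(S_{\rm gr})\le G(S_{\rm opt})$$

(Theorem 4.4). There is no additive error and no dependence on $F_0$.

(B) For the newsvendor with $\gamma<\infty$, under the assumptions of (A), a randomised implementation attains $G(S_{\rm gr})\le G(S_{\rm opt})+\eta$. It has an additional failure probability $\delta$, and runs in time polynomial in the input length, $\log(1/\eta)$ and $\log(1/\delta)$ (Section 5). In particular, $\gamma$ enters the running time only through its number of digits.

(C) The rule (3), with ties broken by lowest index, has no such guarantee. There are Gaussian newsvendor instances with a near-perfect $d$-feature policy on which, with probability tending to one, (3) gains nothing for a number of steps of order $d\log M$ (Proposition 4.5).

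The mechanism is geometric. The directions that would complete $S$ to a target cost form a convex cone, and we follow its solid angle. Lemma 3.1 shows that one well-chosen feature multiplies this angle by nearly $M$, whatever the shape of the cone. This is not enough by itself, because the initial angle can be zero, or as small as the conditioning of the instance allows. Lemma 3.2 removes that obstacle. If $d$ features can reach the target with non-negligible probability, then a block of $d-1$ features already opens the angle to $M^{-(1+o(1))d}$. Each of the two phases therefore costs about $d$ features.

**1.4. What remains open.** Our theorem is an average-case statement with an enlarged budget, and we do not know whether the factor 2 is needed. Model (4) does not include a planted sparse policy, as in the statistical model of [1]. The constant $M_0$ is large and the implementation computes volumes, so we make no claim of practical speed. Section 6 returns to these points.

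## 2. PRELIMINARIES

**2.1. The objective on subspaces.** We write $\mu$ for the standard Gaussian measure, $\varphi_k$ for its density in dimension $k$, and $\|\cdot\|$ for the Euclidean norm. A cone is a set invariant under positive scalings. For $0<\alpha\le1$, the $\alpha$-quantile of a bounded random variable $Y$ is the least $a$ with $\Pr(Y\le a)\ge\alpha$. It satisfies $\Pr(Y<a)\le\alpha$.

For a linear subspace $L\subseteq\mathbb R^D$ put

$$G(L)=\inf_LF_0,\qquad \zeta_L(g)=\inf\{F_0(u+tg):u\in L,\ t>0\}.$$

Let $Q_L(\alpha)$ be the $\alpha$-quantile of $\zeta_L$ under $\mu$, with the convention $Q_L(\alpha)=Q_L(1)$ for $\alpha>1$. If $L_S$ is the span of the columns of $O$ indexed by $S$, then $G(S)=G(L_S)$ and $Q_S=Q_{L_S}$.

**Lemma 2.1** (the completion cone). *For every subspace $L$ and $a\in\mathbb R$:*

(i) *$\{\zeta_L\le a\}$ is a convex cone;*

(ii) *$\{\zeta_{L+\mathbb Rz}\le a\}\supseteq\{\zeta_L\le a\}+\mathbb Rz$ for every $z$;*

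(iii) *$Q_L(1)=G(L)$.*

*Proof.* The set

$$\{\zeta_L<a\}=L+\{tx:\ t>0,\ F_0(x)<a\}\tag{6}$$

is an open convex cone. Intersecting over all levels above $a$ gives (i). Part (ii) follows from $\zeta_{L+\mathbb Rz}(g+sz)=\zeta_{L+\mathbb Rz}(g)\le\zeta_L(g)$.

Letting $t\to0$ shows $\zeta_L\le G(L)$, so $Q_L(1)\le G(L)$. Conversely, if $\zeta_L\le a$ almost everywhere, then $\{\zeta_L\le a\}$ contains a pair $\pm g$. By (i) it contains $0$, so $G(L)=\zeta_L(0)\le a$. ☐

**2.2. Four known results.**

*Prékopa's theorem* [16]. Marginals of log-concave functions are log-concave.

*Talagrand's inequality* [17]. If $\xi$ is a standard Gaussian vector conditioned on a set of measure $v$, it can be coupled with a standard Gaussian vector $x_0$ so that $\mathbb E\|\xi-x_0\|^2\le2\log(1/v)$.

*The conic Crofton formula* (see [13]). Let $C\subset\mathbb R^D$ be a polyhedral cone that is not a subspace. For a face $H$, let $N_H=\{\nu\perp H:\nu^\top x\le0\text{ for all }x\in C\}$ be its normal cone. The sets $H+N_H$ tile $\mathbb R^D$ up to null sets. The intrinsic volume $v_{D-j}(C)$ is the Gaussian measure of their union over the faces of dimension $D-j$. A uniformly random $d$-dimensional subspace $L_d$ satisfies

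$$\Pr(L_d\cap C\ne\{0\})=2\,(v_{D-d+1}+v_{D-d+3}+\cdots)\le2\sum_{j=0}^{d-1}v_{D-j}(C).\tag{7}$$

*The Brascamp–Lieb inequality on the orthogonal group* [18]. Let $O$ be Haar distributed on $\mathrm O(N)$. Let $I_1,\dots,I_r$ be disjoint proper subsets of $\{1,\dots,N\}$, and let the event $E_i$ depend only on the columns indexed by $I_i$. Then

$$\Pr\Big(\bigcap_iE_i\Big)\le\prod_i\Pr(E_i)^{1/2}.\tag{8}$$

We recall the reason for (8). Conditioning on the determinant reduces it to $\mathrm{SO}(N)$. Let $\partial_{pq}$ differentiate along the rotation mixing columns $p$ and $q$. Let $P_t$ be the semigroup generated by $\sum_{p<q}\partial_{pq}^2$, and put $u_i=\log P_t\mathbf 1_{E_i}$, which still depends only on the columns in $I_i$. With $U=\frac12\sum_iu_i$,

$$\frac{d}{dt}\int e^{U}=\int e^{U}\sum_{p<q}\Big[\tfrac12\sum_i(\partial_{pq}u_i)^2-\big(\tfrac12\sum_i\partial_{pq}u_i\big)^2\Big]\ge0,$$

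because each inner sum has at most two nonzero terms. The two sides of (8) are the limits at $t=0$ and $t=\infty$.

**2.3. Greedy runs.** Put

$$\lambda=\log M,\qquad m=\lceil M/\lambda^3\rceil,\qquad k=\min\{t\in\mathbb N:m^t\ge(M\lambda^2)^d\},\qquad K=d-1+k.$$

For $M\ge M_0$,

$$K\le d+d\,\frac{\lambda+2\log\lambda}{\lambda-3\log\lambda}\le\Big(2+\frac{6\log\lambda}{\lambda}\Big)d\le3d.\tag{9}$$

Write $\alpha_S=m^{|S|-K}$, and fix $\lfloor M\rfloor$ disjoint blocks of $d-1$ indices each. The blocks are empty if $d=1$.

We allow inexact evaluation from the outset. For $\eta\ge0$, an *$\eta$-run* uses any numbers $q(S)$ satisfying

$$Q_S(\alpha_S)-\eta\le q(S)\le Q_S(2\alpha_S)+\eta.\tag{10}$$

It chooses a block $S_0$ minimising $q$. For $t=0,\dots,k-1$ it then chooses $S_{t+1}$ minimising $q$ among the one-element extensions of $S_t$. It returns $S_{\rm gr}=S_k$, which has $K$ elements. The rule of Section 1.1 is the $0$-run with $q=\widetilde G$.

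## 3. TWO INEQUALITIES FOR CONES

**Lemma 3.1** (one selected direction). *Let $A\subseteq\mathbb R^D$ be a convex cone with $p=\mu(A)>0$, let $R\ge1$, and let $z$ be standard Gaussian. Then*

$$\Pr\big(\mu(A+\mathbb Rz)\ge\min\{1,Rp\}\big)\ge\frac1{6R(\log R+2)}.$$

*Proof.* If $z$ is interior to $A$, then $A+\mathbb Rz=\mathbb R^D$. This event has probability $p$, which settles the case $Rp\ge\frac12$.

Suppose $Rp<\frac12$. For $w\in[0,1]$ let

$$f_w(z)=p^{-1}\,\mu\{g:\ wz+\sqrt{1-w^2}\,g\in A\}.$$

Then $\mathbb Ef_w=1$, $f_0=1$ and $f_1=\mathbf 1_A/p$. The map $w\mapsto f_w$ is continuous in $L^2(\mu)$, since it multiplies the degree-$r$ Hermite component of $f_1$ by $w^r$. Hence $\mathbb E(f_w-R)_+$ moves continuously from $0$ to $1-Rp>\frac12$. Choose $w\in(0,1)$ at which it equals $\frac12$, and write $f=f_w$ and $T=\log R$.

By Prékopa's theorem $f$ is log-concave, so $\{(z,t):f(z)\ge e^t\}$ is convex. A second application shows that

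$$\pi(t)=e^t\,\mu\{f\ge e^t\}$$

is log-concave. Moreover $\int\pi=\mathbb Ef=1$ and $\int_T^\infty\pi=\mathbb E(f-R)_+=\frac12$.

Since $\pi(t)\le e^t$, we have $\int_{-2}^T\pi\ge\frac12-e^{-2}>\frac13$. So some $t_0\in(-2,T)$ has $\pi(t_0)\ge1/(3(T+2))$. Log-concavity gives

$$\pi(T)\,\pi(t_0+u)\ge\pi(t_0)\,\pi(T+u)\qquad(u\ge0).$$

Integrating over $u\ge 0$ yields $\pi(T)\ge\pi(t_0)/2$. Therefore $\mu\{f\ge R\}\ge1/(6R(T+2))$.

Finally, the set of $g$ in the definition of $f(z)$ lies in $A+\mathbb Rz$. Thus $f(z)\ge R$ implies $\mu(A+\mathbb Rz)\ge Rp$. ☐

Integral geometry computes the mean of $\mu(C+L)$ over random subspaces $L$. In our application that mean is exponentially small, so it could be carried by subspaces too rare to find. The next lemma bounds the mean of the logarithm.

**Lemma 3.2** (many unselected directions). *Let $C\subset\mathbb R^D$ be a polyhedral cone, let $1\le j<D$, and suppose $v=v_{D-j}(C)=e^{-\ell}>0$. For a uniformly random $j$-dimensional subspace $L$,*

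$$\mathbb E\log\frac1{\mu(C+L)}\le\ell+\frac j2\log\Big(2+\frac{4\ell}j\Big)+4j.$$

*Proof.* Write $L=Z\mathbb R^j$, where $Z$ is a standard Gaussian $D\times j$ matrix, whose density we denote by $\varphi$. Let $H$ range over the faces of dimension $D-j$. Let $U_H$ be a $D\times j$ matrix whose columns are an orthonormal basis of $H^\perp$, and put $Z_H=U_H^\top Z$. Almost surely every $Z_H$ is invertible.

*Step 1: decomposition over faces.* We claim that the sets

$$(\operatorname{ri}H+L)\times Z^\top(\operatorname{ri}N_H)\ \subseteq\ (C+L)\times\mathbb R^j$$

are pairwise disjoint, where $\operatorname{ri}$ denotes relative interior.

Let $g=x+Zw$ and $\theta=Z^\top\nu$, with $x\in\operatorname{ri}H$ and $\nu\in\operatorname{ri}N_H$. If $x'=g-Zw'$ lies in $C$, then

$$\theta^\top(w'-w)=\nu^\top(x-x')=-\nu^\top x'\ge0.$$

Equality forces $x'\in H$, hence $Z_H(w'-w)=0$ and $w'=w$. So $w$ is the unique minimiser of $\theta^\top w'$ subject to $g-Zw'\in C$. The pair $(g,\theta)$ therefore determines $x$, and with it $H$. This proves the claim, and gives

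$$\mu(C+L)\ge\sum_H\mu(H+L)\,\mu(Z^\top N_H).\tag{11}$$

Put $\hat\nu=\nu/\|\nu\|$. The two factors are

$$\mu(H+L)=|\det Z_H|\int_{\mathbb R^j}\!\int_H\varphi_D(x+Zw)\,dx\,dw,\tag{12}$$

$$\mu(Z^\top N_H)=|\det Z_H|\int_{N_H}\|Z^\top\hat\nu\|^{-j}\varphi_j(\nu)\,d\nu.\tag{13}$$

The first is a linear change of variables. For the second, the Gaussian measure of a cone is the fraction of the unit ball it occupies. Pull that part of the ball back to $N_H$ and use polar coordinates.

*Step 2: rewriting as an expectation.* For $w\in\mathbb R^j$ put $s=\sqrt{1+\|w\|^2}$ and $V=(I+ww^\top)^{-1}$. If $g$ is standard Gaussian and independent of $Z$, then $(g-Zw)/s$ is standard Gaussian. Given that it equals $x$, the rows of $Z$ are independent, and row $i$ has law $N(-x_iw/s,\,V)$. Call this conditional density $\psi_{x,w}$. Writing the joint density in two ways gives

$$s^D\varphi_D(sx+Zw)\,\varphi(Z)=\varphi_D(x)\,\psi_{x,w}(Z).\tag{14}$$

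Let $\xi$ be a standard Gaussian vector conditioned on $\bigcup_H(H+N_H)$, a set of measure $v$. It determines a face $H$ and a decomposition $\xi=x+\nu$ with $x\in H$ and $\nu\in N_H$. Independently, let $w\sim N(0,\tau^2I_j)$, where $\tau^{-2}=4\ell+2j$.

Replace $x$ by $sx$ in (12), which contributes a factor $s^{D-j}$, and apply (14). Since $x\perp\nu$, we have $\varphi_D(x)\varphi_j(\nu)=(2\pi)^{-j/2}\varphi_D(x+\nu)$. So, for almost every fixed $Z$, (11) becomes

$$\mu(C+L)\ge v\,\frac{\mathbb E_{\xi,w}[J\,\psi_{x,w}(Z)]}{\varphi(Z)},\qquad J=\frac{\tau^j\,e^{\|w\|^2/(2\tau^2)}\,(\det Z_H)^2}{s^j\,\|Z^\top\hat\nu\|^j}.\tag{15}$$

*Step 3: a coupling.* Talagrand's inequality gives a standard Gaussian $x_0$ with $\mathbb E\|\xi-x_0\|^2\le2\ell$. Take the pair $(\xi,x_0)$ independent of $w$. Each $N_H$ is a $j$-dimensional cone, so $\|\nu\|^2$ has law $\chi^2_j$. Hence

$$\mathbb E\|x-x_0\|^2\le4\ell+2j=\tau^{-2},\qquad\mathbb E\big[\|w\|^2\|x-x_0\|^2\big]\le j.\tag{16}$$

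Now generate $Z$, given $(\xi,x_0,w)$, from the density $\psi_{x_0,w}$. Integrating (14) over $x$ shows that $Z$ is still standard Gaussian. By Bayes' formula, the right side of (15) equals $v\,\mathbb E[J\psi_{x,w}(Z)/\psi_{x_0,w}(Z)\mid Z]$. Jensen's inequality gives

$$\mathbb E\log\mu(C+L)\ge-\ell+\mathbb E\log J-\mathbb E\log\frac{\psi_{x_0,w}(Z)}{\psi_{x,w}(Z)}.\tag{17}$$

*Step 4: the terms of (17).*

- Given $(\xi,x_0,w)$, the last term is the relative entropy of two Gaussian laws with equal covariance. It equals $\frac12\|x-x_0\|^2\,w^\top V^{-1}w/s^2=\frac12\|w\|^2\|x-x_0\|^2$. By (16) its mean is at most $j/2$. This is offset by the term $\mathbb E\|w\|^2/(2\tau^2)=j/2$ in $\mathbb E\log J$.

- Since $\hat\nu\perp x$, we have $|\hat\nu^\top x_0|\le\|x-x_0\|$. Thus $\mathbb E\|Z^\top\hat\nu\|^2=\mathbb E[\operatorname{tr}V+(\hat\nu^\top x_0)^2\|w\|^2/s^2]\le2j$, and $-j\,\mathbb E\log\|Z^\top\hat\nu\|\ge-\frac j2\log(2j)$.

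- Given $(\xi,x_0,w)$, the matrix $Z_HV^{-1/2}$ is a standard Gaussian $j\times j$ matrix plus a fixed matrix. Its squared determinant is $s^2(\det Z_H)^2$. It is also the product of the squared distances of each row from the span of the preceding rows. Given those rows, the squared distances are noncentral $\chi^2$ variables with $j,j-1,\dots,1$ degrees of freedom, which stochastically dominate the central ones. Concavity of the logarithm gives $\mathbb E\log\chi_i^2\ge\log i+\mathbb E\log\chi_1^2\ge\log i-1.28$. Hence $\mathbb E\log\big(s^2(\det Z_H)^2\big)\ge j\log j-2.28j$.

- The remaining factor $s^{-j-2}$ contributes at least $-\frac{j+2}2\,\mathbb E\|w\|^2\ge-\frac34j$, because $\mathbb E\|w\|^2=j\tau^2\le\frac12$.

Adding these to the term $j\log\tau$ gives $\mathbb E\log\mu(C+L)\ge-\ell+\frac j2\log(j\tau^2)-4j$, which is the assertion. ☐

## 4. RESULTS

In Propositions 4.1–4.3 we assume (4) and $M\ge M_0$. Put $\beta=(eM\lambda)^{-d}$. Let $a^*$ be the $\beta$-quantile of $G(L_d)$, where $L_d$ is a uniformly random $d$-dimensional subspace. The number $a^*$ does not depend on $O$, and the algorithm does not use it.

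**Proposition 4.1** (the optimum is at least $a^*$). *$\Pr(G(S_{\rm opt})<a^*)\le\lambda^{-d}$.*

*Proof.* Since $G$ is non-increasing, it suffices to consider supports of size exactly $d$. There are at most $(eM)^d$ of them, and each has $\Pr(G(S)<a^*)\le\beta$. ☐

**Proposition 4.2** (some block is a good start). *With probability at least $1-e^{-\sqrt M}$, some block $B$ satisfies $Q_B(2\alpha_B)\le a^*$.*

*Proof.* Let $L$ be a uniformly random subspace of dimension $d-1$, and put $\ell_0=\log(4d/\beta)\le d(\lambda+\log\lambda+3)$. We first show that for every $a>a^*$,

$$\mathbb E\log\frac1{\mu\{\zeta_L<a\}}\le\ell_0+\frac d2\log\Big(2+\frac{4\ell_0}d\Big)+4d.\tag{18}$$

The open convex set $\Omega=\{F_0<a\}$ meets $L_d$ with probability at least $\beta$. If $0\in\Omega$, the left side of (18) is zero by (6).

Otherwise, exhaust $\Omega$ by an increasing sequence of polytopes, and choose one that meets $L_d$ with probability at least $\beta/2$. It generates a pointed polyhedral cone $C$. By (7), some $j\le d-1$ has $v_{D-j}(C)\ge e^{-\ell_0}$. By (6), $\mu\{\zeta_L<a\}\ge\mu(C+L)$.

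If $j=0$, then $\mu(C)\ge e^{-\ell_0}$ and (18) follows. If $j\ge1$, apply Lemma 3.2 to a uniformly random $j$-dimensional subspace of $L$. The bound of that lemma increases in both $j$ and $\ell$, so (18) holds again.

Now let $a$ decrease to $a^*$. By monotone convergence, the nonnegative variable $Y(L)=-\log\mu\{\zeta_L\le a^*\}$ satisfies

$$\mathbb EY\le d\big(\lambda+\tfrac32\log\lambda+O(1)\big),$$

with an absolute implied constant. Put $y_0=d(\lambda+2\log\lambda)-\log2$. For $M\ge M_0$ we have $y_0\ge(1+1/\lambda)\,\mathbb EY$, so Markov's inequality gives $\Pr(Y>y_0)\le(1+1/\lambda)^{-1}$.

The event $Y(L_B)>y_0$ depends only on the columns of $O$ indexed by $B$. By (8), it occurs for every block with probability at most

$$(1+1/\lambda)^{-\lfloor M\rfloor/2}\le e^{-\sqrt M}.$$

(For $d=1$ the variable $Y$ is constant, so the event is empty.) A block with $Y(L_B)\le y_0$ has

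$$\mu\{\zeta_{L_B}\le a^*\}\ge2(M\lambda^2)^{-d}\ge2m^{-k}=2\alpha_B.\qquad☐$$

**Proposition 4.3** (no support is a trap). *With probability at least $1-\lambda^{-d}$, every $S$ with $|S|<K$ has a one-element extension $S'$ such that $Q_{S'}(2\alpha_{S'})\le Q_S(\alpha_S)$.*

*Proof.* Fix $S$, condition on the columns of $O$ indexed by $S$, and write $L=L_S$. The convex cone $A=\{\zeta_L\le Q_L(\alpha_S)\}$ has measure at least $\alpha_S$. Apply Lemma 3.1 with $R=2m$, followed by Lemma 2.1(ii). A standard Gaussian $z$ then satisfies

$$Q_{L+\mathbb Rz}(2m\alpha_S)\le Q_L(\alpha_S)$$

with probability at least $1/(12m(\log(2m)+2))\ge\lambda^2/(24M)$. Note that $2m\alpha_S=2\alpha_{S'}$.

The remaining columns $o_j$ form a Haar orthonormal basis of $L^\perp$, and each $L+\mathbb Ro_j$ has the law of $L+\mathbb Rz$. By (8), applied in $L^\perp$, the probability that they all fail is at most

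$$\Big(1-\frac{\lambda^2}{24M}\Big)^{(D-|S|)/2}\le e^{-d\lambda^2/96}.$$

By (9) there are at most $(eM/3)^{3d}\le e^{3d\lambda}$ supports to consider. For $M\ge M_0$ we have $e^{3d\lambda-d\lambda^2/96}\le\lambda^{-d}$. ☐

Proposition 4.3 plays the part that weak submodularity plays for smooth losses. It holds for all supports at once, so it is unaffected by the dependence of a run on the data.

**Theorem 4.4** (the greedy support matches the optimum). *Let $F_0:\mathbb R^D\to\mathbb R$ be convex and bounded below, let $F$ be given by (4), and let $M=D/d\ge M_0$. With probability at least $1-2(\log M)^{-d}-e^{-\sqrt M}$, for every $\eta\ge0$ and every $\eta$-run,*

$$|S_{\rm gr}|\le\Big(2+\frac{6\log\log M}{\log M}\Big)d,\qquad G(S_{\rm gr})-2(k+1)\eta\ \le\ a^*\ \le\ \min_{|S|\le d}G(S).$$

*Proof.* The size bound is (9). Assume the conclusions of Propositions 4.1–4.3.

Suppose a run selects $S'$ from a family that also contains $S''$. By (10),

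$$Q_{S'}(\alpha_{S'})\le q(S')+\eta\le q(S'')+\eta\le Q_{S''}(2\alpha_{S''})+2\eta.$$

Taking for $S''$ the block of Proposition 4.2 gives $\widetilde G(S_0)\le a^*+2\eta$. Taking the extension of Proposition 4.3 gives $\widetilde G(S_{t+1})\le\widetilde G(S_t)+2\eta$.

At the end $\alpha_{S_k}=1$, so $\widetilde G(S_k)=G(S_k)$ by Lemma 2.1(iii). Thus $G(S_{\rm gr})\le a^*+2(k+1)\eta$. The last inequality is Proposition 4.1. ☐

For $M<M_0$ the full support has fewer than $M_0d$ elements, so an absolute constant factor is available at every budget.

The theorem also has a purely geometric reading. Take $F_0$ to be the distance to a nonempty compact convex set. Then, outside an event of the stated probability, whenever the rotated set contains a $d$-sparse point, the exact rule returns a set of at most $(2+o(1))d$ coordinates that supports a point of it.

We next show that the change of rule is needed. The example repeats the demand vector of [2].

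**Proposition 4.5** (the original heuristic stalls). *There is an absolute constant $c_0>0$ with the following property. Fix $\delta\in(0,1)$, $\gamma\in[1,\infty]$ and $b=h=1$. Let $4$ divide $n$, let $y$ consist of $n/4$ copies of $(2,0,0,-2)$, and let $X$ have independent standard Gaussian entries, with*

$$D=n^2,\qquad d=\lceil18n/(\delta^2\log n)\rceil.$$

*With probability tending to one as $n\to\infty$, we have $G(S_{\rm opt})\le\delta$, while the rule (3) with ties broken by lowest index has $G(S_t)=G(\emptyset)=1$ for all $t\le c_0n$.*

Here $c_0n$ is of order $\delta^2d\log M$.

*Proof.* Split the samples of zero demand into $n/4$ pairs $(i,i')$. Put

$$N(\omega)=\sum_{(i,i')}|\omega^\top(x_i-x_{i'})|,\qquad u=\sum_i\operatorname{sign}(y_i)\,x_i.$$

Use $|r|\ge\operatorname{sign}(y_i)\,r$ on the nonzero demands and the triangle inequality on each pair. The intercept cancels, and

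$$nF(\omega)\ge n-u^\top\omega+N(\omega).\tag{19}$$

Fix $S$ with $|S|\le c_0n$. For a unit vector $\omega$, the variable $N(\omega)$ has mean $n/(2\sqrt\pi)$ and is a $\sqrt{n/2}$-Lipschitz function of standard Gaussians. It lies in $[0.25n,\,0.32n]$ except with probability $2e^{-n/1000}$.

Take a union bound over a $\frac14$-net of the unit sphere of $\mathbb R^S$, of size at most $9^{|S|}$. Since $N$ is a seminorm, it is then at most $0.43n$ on that sphere, and hence at least $0.14n$. Also $\|u_S\|^2$ has law $\frac n2\chi^2_{|S|}$. So, for $c_0$ small and outside an event of probability $e^{-\Omega(n)}$, we have $\|u_S\|\le0.14n$ and (19) gives $G(S)=1$.

A further union bound covers the at most $n^3$ sets $\{1,\dots,t-1\}\cup\{j\}$ with $t\le c_0n$. When all of these have value $1$, the rule (3) selects $1,2,3,\dots$ and stays at $1$.

For the optimum, put $a_j=y^\top x^{(j)}/\|y\|$, where $x^{(j)}$ is column $j$ of $X$. These are $n^2$ independent standard Gaussians. With probability tending to one, some set $S$ of $d$ indices has all $a_j\ge\sqrt{\log n}$; choose it from the $a_j$ alone. Put $\omega_j=\|y\|/\sum_{i\in S}a_i$ for $j\in S$, and $\omega_j=0$ otherwise. Then $\|\omega\|^2\le2n/(d\log n)\le\delta^2/9$.

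Given the $a_j$, the residual $y-X\omega$ is $\|\omega\|$ times a standard Gaussian vector in $y^\perp$. Its mean absolute entry is at most $2\|\omega\|$ with probability tending to one. Then $G(S)\le2\delta/3+\delta^2/18\le\delta$. ☐

*Remark 4.6* (blind selection). The cone $C$ in the proof of Proposition 4.2 has $v_{D-j}(C)\ge e^{-O(d\log M)}$ for some $j<d$. Concentration of intrinsic volumes [13] then puts its statistical dimension at $D-O(d\log M)$. By the approximate kinematic formula of [13], a random subspace of dimension $O(d\log M)$ meets it nontrivially with high probability. On the instances of Proposition 4.5, the rule (3) is therefore no better than blind selection, up to a constant depending on $\delta$. This remark is not used elsewhere.

## 5. COMPUTING THE RULE

The quantiles in (5) lie at exponentially small levels, so direct sampling cannot find them. They can be found through volumes.

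We use the theorem of Dyer, Frieze and Kannan [19]. Suppose a convex body is given by a weak membership oracle and explicit inner and outer balls. Then its volume can be estimated within any fixed factor greater than one, with failure probability $\delta$. The time is polynomial in the dimension, the encoding length of the balls, and $\log(1/\delta)$.

**Proposition 5.1** (evaluating a quantile). *Let $F$ be given by (1), with rational data and $\gamma<\infty$. Given $S$ and rational $\alpha,\eta,\delta\in(0,1]$, one can compute $q$ with*

$$Q_S(\alpha)-\eta\le q\le Q_S(2\alpha)+\eta$$

*with probability at least $1-\delta$. The time is polynomial in the input length, $\log(1/\eta)$ and $\log(1/\delta)$.*

*Proof.* For $a\le G(\emptyset)$, the set $\Omega_a=\{F\le a\}$ and its unit neighbourhood lie in the ball of radius $W=1+\sqrt{2\gamma G(\emptyset)}$. On this ball $F$ has a Lipschitz constant $\Lambda\ge1$. Both $\log W$ and $\log\Lambda$ are polynomially bounded.

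Put $\eta'=\eta/4$. By convex programming [20], find a point $\omega^\circ$ with $F(\omega^\circ)\le\min F+\eta'$, and a number $a_+\in[G(S)-2\eta',\,G(S)-\eta']$. Put $a_-=F(\omega^\circ)+\eta'$. All quantiles of $\zeta_S$ lie in $[a_--2\eta',\,a_++2\eta']$. If $a_-\ge a_+$, return $a_+$.

Otherwise let $a\in[a_-,a_+]$. The set $\Omega_a$ contains the ball of radius $\eta'/\Lambda$ about $\omega^\circ$. It lies at distance at least $\eta'/\Lambda$ from the coordinate subspace $\mathbb R^S$. So, up to a null set, the part of $\{\zeta_S\le a\}$ inside the unit ball $\mathbb B$ is

$$\mathbb B\cap\Big(\mathbb R^S+\frac\Lambda{\eta'}\operatorname{conv}(\{0\}\cup\Omega_a)\Big).$$

This convex body contains the ball of radius $\eta'/(\Lambda W)$ about $\omega^\circ/W$. Weak membership in it is a convex program over a bounded set, solvable in polynomial time [20]. Its volume divided by that of $\mathbb B$ is $\mu\{\zeta_S\le a\}$, which we estimate within a factor $1.4$.

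If the estimate is at least $1.4\alpha$, then $Q_S(\alpha)\le a$. Otherwise $Q_S(2\alpha)>a$. Bisection starting from $[a_-,a_+]$ therefore maintains an interval $[a_0,a_1]$ with

$$Q_S(2\alpha)\ge a_0-2\eta',\qquad Q_S(\alpha)\le a_1+2\eta'.$$

After polynomially many steps $a_1-a_0\le\eta'$, and we return $a_0$. ☐

A run evaluates at most $(k+1)D$ quantiles, each at a level of polynomial encoding length. Real data may first be rounded to polynomially many digits. This changes $F$ by at most the desired accuracy on a ball containing all relevant minimisers, and so changes each quantile by no more than that. Dividing $\eta$ by $4(k+1)$ and $\delta$ by $(k+1)D$, Theorem 4.4 and Proposition 5.1 give statement (B).

## 6. OPEN QUESTIONS, WITH THEIR OBSTACLES

(1) *The constant.* Can $2$ be replaced by $1$ with no additive error and no regularity assumption? Our first phase uses essentially only the coefficients of its features, while the second relies on the freedom to choose them. The optimum uses both at once. An improvement along our lines would need a version of Lemma 3.1 for the intrinsic volumes $v_{D-j}$ with $j>0$, and a way to compute them.

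(2) *Other designs.* Does a constant factor hold for independent columns drawn from an arbitrary symmetric log-concave law? Prékopa's theorem remains available, but Lemma 3.1 also uses the splitting of a Gaussian vector into two scaled copies of itself.

(3) *A cheaper score.* Can the volume computation be replaced by one convex program per candidate feature, as in (3)?

## 7. VERIFICATION

The proofs are conventional and have not been machine-checked. No numerical experiment is used. Beyond standard facts about Gaussian variables and convex sets, Theorem 4.4 depends only on the four results stated in Section 2.2. Proposition 5.1 also uses [19] and [20].

## REFERENCES

[1] Z. Yuan, J. Wang, Variable selection for feature-based newsvendor, arXiv:2609.01544 (2026).

[2] Korea Superintelligence Labs, The greedy heuristic for the $\ell_0$-constrained feature-based newsvendor has no approximation guarantee, preprint (2026).

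[3] A. Das, D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, ICML 2011, 1057–1064.

[4] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban, Restricted strong convexity implies weak submodularity, The Annals of Statistics 46 (2018), 3539–3568.

[5] B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM Journal on Computing 24 (1995), 227–234.

[6] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM Journal on Optimization 20 (2010), 2807–2832.

[7] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, Journal of Machine Learning Research 22 (2021).

[8] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT 2015.

[9] H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588 (2026).

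[10] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Transactions on Information Theory 60 (2014); arXiv:1212.1707.

[11] G. Reeves, R. Venkataramanan, Lossy compression via sparse regression codes: generalized construction and finite-length bounds, arXiv:2608.14494 (2026).

[12] D. Gamarnik, I. Zadik, High-dimensional regression with binary coefficients. Estimating squared error and the phase transition, arXiv:1701.04455 (2017).

[13] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Information and Inference 3 (2014), 224–294.

[14] G. Flamich, M. Havasi, J. M. Hernández-Lobato, Compressing images by encoding their latent representations with relative entropy coding, NeurIPS 2020; arXiv:2010.01185.

[15] J. Lehec, Representation formula for the entropy and functional inequalities, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49 (2013), 885–899.

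[16] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973), 335–343.

[17] M. Talagrand, Transportation cost for Gaussian and other product measures, Geometric and Functional Analysis 6 (1996), 587–600.

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey, Correlation and Brascamp–Lieb inequalities for Markov semigroups, International Mathematics Research Notices 2011, no. 10, 2177–2216.

[19] M. Dyer, A. Frieze, R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, Journal of the ACM 38 (1991), 1–17.

[20] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
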